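# The Optimal Noisy Margin: Exact Power Laws for Quantum Kernel Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardware noise shrinks the margin of a quantum support vector machine (QSVM). We determine how much of this loss a better encoding can avoid, for the Hilbert–Schmidt kernel under local depolarising noise of fixed strength $0<p<3/4$. Up to factors polylogarithmic in $1/\gamma$ and the task size, every finite task with ideal margin $\gamma$ can be encoded with noisy margin $\gamma^{\kappa}$. For explicit tasks, no encoding on any number of qubits does better. The exponent $\kappa$ solves an elementary equation, tends to $1$ as $p\to0$, and has a kink at $p=(3-\sqrt3)/4$. Unentangled encodings have a strictly larger exponent, which always exceeds $2$. Measured by the optimal exponent, local noise is milder than global noise of equal survival probability exactly when $p<1-\sqrt2/4$. We also show that the worst-case sample complexity at noisy margin $t$ scales as $t^{-2\beta}$, up to logarithms, with an explicit $\beta<1$. The upper bounds for local noise hold for every circuit that ends in a noise layer. The matching constructions use noiseless, possibly randomised, state preparation followed by one noise layer.

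## 1 Introduction

Quantum kernel methods encode data in quantum states and pass the overlaps of those states to a classical learning algorithm. On present devices, noise affects the states before the overlaps are measured. Its effect on a QSVM can be described through the margin, which controls both the precision required of the kernel and the number of training samples required to generalise.

Govender and Sinayskiy [1] introduced the cross-kernel margin to measure the robustness of a QSVM, and bounded its change under kernel perturbations. They also compared local and global depolarising noise numerically, with inconclusive results. Their analysis concerns a given encoding, so it does not separate the loss caused by that encoding from the loss which every encoding must suffer.

In this work, we optimise over all encodings and all numbers of qubits. We study the Hilbert–Schmidt kernel used in [1], at a fixed noise strength, and obtain two laws. Both are worst-case statements, tight up to logarithmic factors when a single noise layer follows an arbitrary state preparation.

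* **Margin law.** An ideal margin $\gamma$ becomes an optimal noisy margin $\gamma^\kappa$. We find $\kappa$ for general encodings, for unentangled encodings, and for matched global noise.
* **Generalisation law.** At noisy margin $t$, the usual sample complexity factor $t^{-2}$ becomes $t^{-2\beta}$, with $\beta<1$ independent of the number of qubits.

The margin law has an unexpected consequence. Without noise, product states preserve the margin of every finite task up to a constant. Under any fixed positive local noise, entanglement is necessary to attain the optimal exponent.

Sections 2 and 3 review earlier work and fix the model. Section 4 presents the generalisation law and Section 5 the margin law. Section 6 compares the two noise models, and Section 7 concludes. The longer proofs are given in the appendices.

## 2 Literature Review

Margin bounds for classical classifiers can be expressed through the fat-shattering dimension [2]. Gyurik et al. [3] applied this theory to quantum linear classifiers, obtaining the bound $O(t^{-2})$ at margin $t$ and unit Frobenius norm. Random projections preserve margins in low dimension [4], and Gavinsky et al. [5] related optimal margins to noiseless quantum fingerprints.

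Several studies have examined noisy quantum kernels. Wang et al. [6] treated global depolarising noise, and Xu et al. [7] showed that it amounts to rescaling the SVM box constraint. Thanasilp et al. [8] proved that local noise concentrates kernel values exponentially in the circuit depth. Heyraud et al. [9] interpreted decoherence as a regulariser which lowers the effective kernel rank. For a fixed feature map, the margin has been bounded through the singular values of the channel [10] and through the stability of the dual solution [1]. To our knowledge, neither the optimal margin exponent nor the optimal generalisation exponent under local noise was previously known.

Our proofs use King's multiplicativity theorem [11], the noncommutative Khintchine inequality [12], and restricted invertibility [13]. The Pauli identities below are familiar from quantum weight enumerators [14]. Our hard task is a form of random access coding [15], and its analysis adapts the principle that a perturbed identity matrix has high rank [16].

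## 3 Preliminaries

### 3.1 SVM Theory

A *task* is a finite family of labellings. Each labelling $h$ assigns labels $y_h(x)\in\{\pm1\}$ to finitely many inputs $x$. The *size* $M$ is the number of labelled pairs $(h,x)$.

A feature map $x\mapsto\phi_x$ into a real Hilbert space has margin at least $t$ if each labelling admits a vector $\|w_h\|\le1$ and a bias $b_h$ with

$$y_h(x)\big(\langle w_h,\phi_x\rangle+b_h\big)\ge t$$

on all its inputs. One feature map must serve every labelling, since it is chosen before the target is known.

The task has *ideal margin* $\gamma$ if some feature map into the unit ball has margin at least $\gamma$ with zero biases. Biases can be absorbed into an extra coordinate at the cost of a factor of two.

### 3.2 QSVM Theory

An *encoding* assigns an $N$-qubit density matrix $\rho_x$ to each input, where $N$ is unrestricted. It is *separable* if every $\rho_x$ is a mixture of products of single-qubit states. Under a noise channel $\mathcal N$, the features and kernel are

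$$\tilde\rho_x=\mathcal N(\rho_x),\qquad \tilde K(x,x')=\operatorname{Tr}(\tilde\rho_x\tilde\rho_{x'}).$$

The *noisy margin* is the margin of these features in the Hilbert–Schmidt norm $\|\cdot\|_2$. The corresponding classifiers are

$$f(x)=\operatorname{Tr}(W\tilde\rho_x)+b,\qquad W=W^\dagger,\quad \|W\|_2\le1. \tag{1}$$

Since $\rho_x$ is arbitrary, it may include the effects of earlier noisy layers.

### 3.3 Depolarising Noise Models

Fix $0<p<3/4$ and put $s=1-4p/3$. Implicit constants may depend on $p$. Local noise applies the channel

$$\rho\mapsto(1-p)\rho+\frac p3\sum_{i=1}^3\sigma_i\rho\sigma_i$$

to each qubit. It multiplies a Pauli string $P$ of weight $|P|$ by $s^{|P|}$. Global noise is the channel $\rho\mapsto(1-p_G)\rho+p_GI/2^N$. Following [1], we match survival probabilities by setting $1-p_G=(1-p)^N$.

Write $r_P=\operatorname{Tr}(P\rho)$. For $0\le\theta\le1$,

$$\sum_P\theta^{|P|}r_P^2=\sum_{A\subseteq[N]}\theta^{|A|}(1-\theta)^{N-|A|}\,2^{|A|}\operatorname{Tr}\rho_A^2\le(1+\theta)^N. \tag{2}$$

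The equality holds because $2^{|A|}\operatorname{Tr}\rho_A^2$ is the sum of $r_P^2$ over strings supported in $A$.

We consider three settings: local noise with general encodings ($L$), local noise with separable encodings ($S$), and matched global noise with general encodings ($G$). For $a>0$, define

$$Z_L(a)=\begin{cases}\left(\frac{1+s^2}{2}\right)^a+s^{2a},&a\ge1,\\[2pt] 2^{-a}(1+3s^{2a}),&a\le1,\end{cases}\qquad Z_G(a)=\begin{cases}2(1-p)^{2a},&a\ge1,\\[2pt] 2^{2-a}(1-p)^{2a},&a\le1,\end{cases}$$

$$Z_S(a)=2^{-a}\big(1+3^{1-a}s^{2a}\big).$$

Each function is continuous and decreases strictly from $4$ to $0$. In each setting, let $a_\bullet$ be the unique solution of $Z_\bullet(a)=1$, and put

$$\kappa_\bullet=1+\frac1{a_\bullet},\qquad \beta=a_S. \tag{3}$$

Since $Z_S(1)=(1+s^2)/2<1$, we have $\beta<1$.

## 4 Linking Noisy Margins to Generalisation

For a distribution of inputs, let $\Sigma$ be the quadratic form

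$$\Sigma(V)=\mathbb E_x\big(\operatorname{Tr}V\tilde\rho_x\big)^2$$

on Hermitian operators. Its nonzero eigenvalues are those of the kernel integral operator. For an empirical distribution on $m$ samples, they are those of $\tilde K/m$.

A set of inputs is *$t$-shattered* if there are levels $\theta_i$ such that every sign pattern $y$ is realised by a classifier (1) with $y_i(f(x_i)-\theta_i)\ge t$. The largest size of such a set is denoted by $\operatorname{fat}(t)$.

**Theorem 1 (Generalisation law).** *Under local noise, the following hold.*

*(a) For every encoding and every input distribution,*

$$\sum_j\lambda_j(\Sigma)^\beta\le1. \tag{4}$$

*For every $N$, equality is attained by a pure product encoding.*

*(b) For every encoding and every $t>0$, $\operatorname{fat}(t)\le2t^{-2\beta}+1$.*

*(c) For all sufficiently small $t$, there is a pure product encoding of $\Omega(t^{-2\beta}/\log(1/t))$ inputs for which every labelling has noisy margin at least $t$.*

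Parts (a), (b) and (c) are proved in Appendices A, B and D, respectively. Part (a) gives the decay $\lambda_j\le j^{-1/\beta}$, regardless of the circuit, the data or the number of qubits.

To obtain generalisation bounds, put

$$\Delta=\frac{(1+\operatorname{fat}(t/16))\log^2m+\log(1/\delta)}{m}.$$

By [2], with probability at least $1-\delta$ over $m$ independent samples, every classifier (1) with training margin $t$ has test error $O(\Delta)$. In general, its test error exceeds the fraction of training points with margin below $t$ by $O(\sqrt\Delta)$. Conversely, learning all labellings of $k\ge2$ points to a small error $\varepsilon$ requires $\Omega(k/\varepsilon)$ samples for some distribution [17].

At fixed confidence, the worst-case sample complexity at noisy margin $t$ is therefore

$$\widetilde\Theta\big(t^{-2\beta}/\varepsilon\big),$$

and the hard-margin QSVM attains it.

The theorem also limits memorisation. Consider the soft-margin objective $\frac12\|W\|_2^2+C\sum_i\xi_i$ with fixed $C$. Comparison with $W=0$ gives $\|W\|_2^2\le2Cm$, so we may take $t=(2Cm)^{-1/2}$. At fixed confidence, the test error exceeds the fraction of points with positive slack by at most

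$$O\big(m^{-(1-\beta)/2}\log m\big),$$

uniformly over encodings and qubit numbers. Global noise with a fixed $p_G<1$ gives no such guarantee. If $C(1-p_G)^2\ge2$, orthogonal features fit arbitrary labels with zero slack.

## 5 Optimal Margin Framework

### 5.1 Optimal Margin Bounds

**Theorem 2 (Margin law).** *Fix $p$ and one of the settings $L$, $S$, $G$, with exponent $\kappa$ given by (3). There are constants $c,c'>0$ such that the following hold.*

*(a) Let a task have size $M$ and ideal margin $\gamma\le1/2$, and put $\ell=\log_2(M/\gamma)$. It has an encoding on $O(\log(\ell/\gamma))$ qubits with noisy margin at least*

$$c\,\big(\gamma/\ell^{3/2}\big)^{\kappa}.$$

*(b) For every sufficiently small $\gamma$, there is an explicit task with ideal margin $\gamma$ and $\log M=O(\log^3(1/\gamma))$ for which every encoding, on any number of qubits, has noisy margin at most*

$$c'\,\big(\gamma\log(1/\gamma)\big)^{\kappa}.$$

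Part (b) is proved in Appendix C. Its task asks for any one of about $\gamma^{-2}$ binary features. We show that any encoding, however nonlinear, must carry nearly that many independent linear signals. A spectral bound then limits their strength after the noise.

Part (a) is proved in Appendix D. It projects the ideal features to about $\gamma^{-2}$ dimensions and stores the coordinates in directions which the noise contracts as little as possible.

In setting $L$, the choice of directions changes at $s^2=1/3$, that is, at

$$p_*=\frac{3-\sqrt3}{4}\approx0.317.$$

For $p\le p_*$, the optimal exponent is attained by pure superpositions of $|0\cdots0\rangle$ and strings of one Hamming weight. For $p\ge p_*$, it is attained by highly mixed states which store the data in Pauli strings of one weight.

At $p_*$ we have $\kappa_L=2$. The two branches of $Z_L$ have the same derivative in $s^2$ there. Their derivatives in $a$ are the negatives of the entropies of $(\frac23,\frac13)$ and $(\frac12,\frac16,\frac16,\frac16)$, which differ. Hence $\kappa_L$ has a kink. For weak noise, expanding $Z_L(a)=1$ gives

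$$\kappa_L=1+\frac{4p}{3\ln\varphi}+O(p^2),\qquad\varphi=\frac{1+\sqrt5}{2}.$$

### 5.2 Bound Application: The Role of Entanglement

Without noise, entanglement is not needed to preserve the ideal margin. Encode $\phi_x$ in the product state

$$\bigotimes_j\frac{|0\rangle+\phi_{x,j}|1\rangle}{\sqrt{1+\phi_{x,j}^2}}.$$

Let $|w\rangle=\sum_jw_j|e_j\rangle$, where $e_j$ has a single $1$ in position $j$. The operator $(|0\rangle\langle w|+|w\rangle\langle0|)/\sqrt2$ has Hilbert–Schmidt norm $\|w\|$ and expectation $\sqrt2\langle w,\phi_x\rangle/\prod_j(1+\phi_{x,j}^2)$. The margin is therefore at least $\sqrt2\gamma/e$.

**Corollary 3.** *For every $0<p<3/4$, we have $\kappa_S>\max\{2,\kappa_L\}$. As $p\to0$, $\kappa_S\to2$ and $\kappa_L\to1$.*

*Proof.* Since $\beta<1$, we have $\kappa_S>2$ and $Z_L(\beta)>Z_S(\beta)=1$. Thus $a_L>\beta$. As $s\to1$, the defining equations give $\beta\to1$ and $a_L\to\infty$. ∎

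For weak fixed noise and small $\gamma$, entangled encodings therefore have a nearly quadratic advantage in worst-case margin.

### 5.3 Bound Application: The Cross-Kernel Margin

Consider one layer of local noise. Let $\tilde\alpha$ be the hard-margin dual solution for $\tilde K$, without ridge stabilisation. The cross-kernel margin of [1] is

$$\gamma_\times=1/\|W_\times\|_2,\qquad W_\times=\sum_i\tilde\alpha_iy_i\rho_{x_i}.$$

For a task, we take its minimum over the labellings.

**Corollary 4.** *Let $\kappa_\times$ be $\kappa_L$ with $s$ replaced by $s^2$. Theorem 2(b) holds for $\gamma_\times$ with exponent $\kappa_\times$. If $p\ge\frac34(1-3^{-1/4})\approx0.180$, then Theorem 2(a) does too.*

*Proof.* The channel $\mathcal N$ is self-adjoint, so the trained decision function is $\operatorname{Tr}[W_\times\mathcal N^2(\rho_x)]+\tilde b$. Its functional margin is at least $1$. Hence $\gamma_\times$ is at most the margin of the same encoding under $\mathcal N^2$, which is local noise with parameter $s^2$.

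The stated range of $p$ is $s^4\le1/3$. There, Appendix D attains the exponent for $\mathcal N^2$ using Pauli strings of a single weight $w$. The channel $\mathcal N$ multiplies all differences of these features by $s^w$. Thus $\gamma_\times$ is $s^w$ times the noisy margin, which equals the margin under $\mathcal N^2$. ∎

## 6 Comparing Global and Local Depolarising Noise Models

The simulations in [1] suggested that local noise may be more damaging than matched global noise for the encodings tested. For optimised encodings, the comparison of margin exponents can be made exactly.

**Corollary 5.** *We have $\kappa_L<\kappa_G$ for $0<p<1-\sqrt2/4$, and $\kappa_L>\kappa_G$ for $1-\sqrt2/4<p<3/4$. At the crossover, both exponents equal $3$.*

*Proof.* Note that $1-p=(1+3s)/4$. For $a\le1$,

$$\frac{Z_L(a)}{Z_G(a)}=\frac{(1+3s^{2a})/4}{\big((1+3s)/4\big)^{2a}}.$$

By Jensen's inequality, this exceeds $1$ when $a>1/2$ and is below $1$ when $a<1/2$. For $a\ge1$, convexity gives $Z_L(a)\ge2((1+3s^2)/4)^a>Z_G(a)$. Finally, $Z_L(1/2)=Z_G(1/2)=2\sqrt2(1-p)$. Both roots therefore lie above, at, or below $1/2$ according as $p$ lies below, at, or above $1-\sqrt2/4$. The claim follows because both functions decrease. ∎

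Table 1 lists the exponents obtained by solving the defining equations numerically.

| $p$ | $\kappa_L$ | $\kappa_G$ | $\kappa_S$ | $\beta$ |
|---|---|---|---|---|
| $0.01$ | 1.028 | 1.029 | 2.011 | 0.989 |
| $0.1$ | 1.288 | 1.304 | 2.113 | 0.899 |
| $(3-\sqrt3)/4$ | 2 | 2.050 | 2.413 | 0.708 |
| $0.5$ | 2.413 | 2.5 | 2.786 | 0.560 |
| $1-\sqrt2/4$ | 3 | 3 | 3.339 | 0.428 |

*Table 1: Margin and generalisation exponents. A smaller $\kappa$ means that more of the margin survives.*

## 7 Conclusion

We determined the optimal worst-case margin and sample complexity exponents of the Hilbert–Schmidt kernel under local depolarising noise. They show that noise makes entanglement necessary for the optimal margin exponent, and that local noise is milder than matched global noise over most of the parameter range.

The constructions require explicit ideal features, and we do not bound their gate cost or the noise incurred in preparing them. Kernels which involve decoding, or an average of different overlap kernels, lie outside the model. Two exponents remain undetermined here: that of pure encodings for $p>p_*$, and that of the cross-kernel margin below the range of Corollary 4.

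## References

[1] S. Govender and I. Sinayskiy, *The cross-kernel margin: A robustness measure for quantum kernel methods*, arXiv:2601.23084 (2026).

[2] P. L. Bartlett, *The sample complexity of pattern classification with neural networks*, IEEE Trans. Inf. Theory 44, 525 (1998).

[3] C. Gyurik, D. van Vreumingen and V. Dunjko, *Structural risk minimization for quantum linear classifiers*, Quantum 7, 893 (2023).

[4] R. I. Arriaga and S. Vempala, *An algorithmic theory of learning: Robust concepts and random projection*, Mach. Learn. 63, 161 (2006).

[5] D. Gavinsky, J. Kempe and R. de Wolf, *Strengths and weaknesses of quantum fingerprinting*, Proc. CCC (2006).

[6] X. Wang, Y. Du, Y. Luo and D. Tao, *Towards understanding the power of quantum kernels in the NISQ era*, Quantum 5, 531 (2021).

[7] J. Xu, D. Zeng, J. Paisley and Q. Zhao, *Entanglement and noise as spectral knobs of quantum kernel classifiers*, arXiv:2606.20183 (2026).

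[8] S. Thanasilp, S. Wang, M. Cerezo and Z. Holmes, *Exponential concentration in quantum kernel methods*, Nat. Commun. 15, 5200 (2024).

[9] V. Heyraud, Z. Li, Z. Denis, A. Le Boité and C. Ciuti, *Noisy quantum kernel machines*, Phys. Rev. A 106, 052421 (2022).

[10] *Quantum information geometry under quantum channels for kernel learning*, arXiv:2612.39042 (2026).

[11] C. King, *Additivity for unital qubit channels*, J. Math. Phys. 43, 4641 (2002).

[12] F. Lust-Piquard and G. Pisier, Ark. Mat. 29, 241 (1991); A. Buchholz, Bull. Pol. Acad. Sci. Math. 53, 315 (2005).

[13] D. A. Spielman and N. Srivastava, *An elementary proof of the restricted invertibility theorem*, Israel J. Math. 190, 83 (2012).

[14] E. M. Rains, *Quantum weight enumerators*, IEEE Trans. Inf. Theory 44, 1388 (1998).

[15] A. Ambainis, A. Nayak, A. Ta-Shma and U. Vazirani, *Dense quantum coding and quantum finite automata*, J. ACM 49, 496 (2002).

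[16] N. Alon, *Perturbed identity matrices have high rank: Proof and applications*, Combin. Probab. Comput. 18, 3 (2009).

[17] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant, *A general lower bound on the number of examples needed for learning*, Inf. Comput. 82, 247 (1989).

[18] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12, 389 (2012).

## Appendix A: Derivation of the Spectral Bounds

We use the orthonormal basis $2^{-N/2}P$. For a positive semidefinite matrix $A$ and $0<a\le1$, concavity gives

$$\operatorname{Tr}A^a\le\sum_iA_{ii}^a. \tag{A1}$$

**Proof of Theorem 1(a).** Put $m_P=\mathbb E_x(\operatorname{Tr}P\rho_x)^2$, so that $\Sigma_{PP}=2^{-N}s^{2|P|}m_P$. The numbers

$$\pi_P=\big(2^{-N}(s^2/3)^{|P|}\big)^\beta$$

sum to $Z_S(\beta)^N=1$. Let $\theta=3(s^2/3)^\beta=2^\beta-1$, which lies in $(0,1)$. By (A1), Jensen's inequality and (2),

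$$\operatorname{Tr}\Sigma^\beta\le\sum_P\pi_P\big(3^{|P|}m_P\big)^\beta\le\Big(2^{-N\beta}\sum_P\theta^{|P|}m_P\Big)^\beta\le1.$$

For equality, let $\omega$ be uniform on the $6^N$ products of single-qubit Pauli eigenstates. Independence of the qubits gives

$$\mathbb E_\omega[\operatorname{Tr}(P\omega)\operatorname{Tr}(P'\omega)]=3^{-|P|}\delta_{PP'}. \tag{A2}$$

Thus $\Sigma$ is diagonal with entries $\pi_P^{1/\beta}$. ∎

The margin law requires a second spectral bound.

**Lemma 6.** *In setting $L$ or $G$, let $\sigma$ be any $N$-qubit state and let $a$ be the corresponding root. There is a complex positive semidefinite matrix $\hat Q$ with $\operatorname{Tr}\hat Q^a\le1$ such that, for all traceless Hermitian $V$,*

$$\operatorname{Tr}[\sigma\,\mathcal N(V)^2]=\langle V,\hat QV\rangle.$$

*Proof.* In setting $G$, take $\hat Q(V)=(1-p)^{2N}\sigma V$. Since $\operatorname{Tr}\sigma^a\le\max\{1,2^{N(1-a)}\}$,

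$$\operatorname{Tr}\hat Q^a=2^N(1-p)^{2Na}\operatorname{Tr}\sigma^a\le Z_G(a)^N=1.$$

In setting $L$, take

$$\hat Q_{PP'}=2^{-N}s^{|P|+|P'|}\operatorname{Tr}(\sigma PP').$$

If $\Psi$ purifies $\sigma$, this is the Gram matrix of the vectors $2^{-N/2}s^{|P|}(P\otimes I)\Psi$. When $a\le1$, inequality (A1) gives $\operatorname{Tr}\hat Q^a\le Z_L(a)^N=1$.

Suppose $a\ge1$. The Gram matrix has the same nonzero spectrum as

$$(\mathcal K^{\otimes N}\otimes\mathrm{id})(|\Psi\rangle\langle\Psi|),\qquad \mathcal K(X)=\frac12\Big(X+s^2\sum_{i=1}^3\sigma_iX\sigma_i\Big).$$

Write $\nu_a(\Phi)=\max_\rho\|\Phi(\rho)\|_a$ for the maximal output Schatten norm. King's theorem [11] states that $\nu_a(\Phi\otimes\Omega)=\nu_a(\Phi)\nu_a(\Omega)$ for $a\ge1$, every unital qubit channel $\Phi$, and every channel $\Omega$. The map $\mathcal K$ is a positive multiple of a unital qubit channel. On any pure state, its output has eigenvalues $(1+s^2)/2$ and $s^2$. Since $\nu_a(\mathrm{id})=1$, we obtain $\operatorname{Tr}\hat Q^a\le Z_L(a)^N=1$. ∎

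## Appendix B: Derivation of the Shattering Bound

Suppose $2k$ inputs are $t$-shattered, and put $D_i=(\tilde\rho_{2i}-\tilde\rho_{2i-1})/2$. Fix $y\in\{\pm1\}^k$. Let $W^+$ realise the pattern giving inputs $2i$ and $2i-1$ the signs $y_i$ and $-y_i$, and let $W^-$ realise the opposite pattern. For $W=(W^+-W^-)/2$, the biases and levels cancel, leaving

$$\|W\|_2\le1,\qquad y_i\operatorname{Tr}(WD_i)\ge t.$$

Hence $\|\sum_iz_iD_i\|_2\ge t\|z\|_1$ for all real $z$. In particular, the Gram matrix $\Gamma$ of the $D_i$ is invertible. Taking $z=\Gamma^{-1}y$ gives

$$y^T\Gamma^{-1}y\le\|z\|_1\le t^{-1}\big(y^T\Gamma^{-1}y\big)^{1/2}.$$

Thus $y^T\Gamma^{-1}y\le t^{-2}$, and averaging over $y$ yields $\operatorname{Tr}\Gamma^{-1}\le t^{-2}$. The eigenvalues of $\Gamma/k$ therefore have harmonic mean at least $t^2$. By the power mean inequality,

$$\operatorname{Tr}(\Gamma/k)^\beta\ge kt^{2\beta}.$$

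These are also the nonzero eigenvalues of the form $k^{-1}\sum_i(\operatorname{Tr}VD_i)^2$. That form is at most $\Sigma(V)$ for the uniform distribution on the $2k$ inputs. Inequality (4) now gives $k\le t^{-2\beta}$, proving Theorem 1(b). ∎

## Appendix C: Derivation of the Margin Upper Bound

**The task.** Let $n=\lfloor\gamma^{-2}\rfloor$ and $k=2\lceil\log_2^2n\rceil$. Choose $n$ distinct elements of the field of order $2^{\lceil\log_2n\rceil}$. Evaluate a uniformly random polynomial of degree less than $k$ at these elements, and convert the first bit of each value to a sign. This gives a $k$-wise independent uniform vector $x\in\{\pm1\}^n$, supported on at most $(2n)^k$ points. All expectations below refer to this distribution.

The task consists of the labellings $y_i(x)=x_i$ on this support. The features $x/\sqrt n$ give ideal margin $\gamma$, and $\log M=O(\log^3n)$.

Let an encoding have noisy margin $t$, with classifiers $f_i(x)=\operatorname{Tr}(W_i\tilde\rho_x)+b_i$. We may take each $W_i$ traceless by changing its bias. We may also assume $t\ge n^{-\kappa/2}$, since otherwise there is nothing to prove.

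The margin is at most half the distance between two oppositely labelled features. For local noise, (2) gives $t\le((1+s^2)/2)^{N/2}$. For global noise, $t\le(1-p)^N$. Hence $N=O(\log n)$, and for large $n$,

$$2/t\le2^k,\qquad 2^N\le(5N)^{3N}\le2^k. \tag{C1}$$

**Step 1: Bounding the linear part of the encoding.** For traceless Hermitian $V_1,\dots,V_n$, put $H_j=\mathcal N(V_j)$ and

$$\Lambda(V)=\sum_j\mathbb E\big[x_j\operatorname{Tr}(V_j\tilde\rho_x)\big]=\mathbb E\operatorname{Tr}\Big[\rho_x\sum_jx_jH_j\Big].$$

We claim that there is a compact convex set $\mathcal Q$ of positive quadratic forms such that

$$\Lambda(V)^2\le16k\max_{Q\in\mathcal Q}\sum_jQ(V_j), \tag{C2}$$

and every $Q\in\mathcal Q$ is represented by a matrix $\hat Q\ge0$ with $\operatorname{Tr}\hat Q^a\le1$, where $a$ is the root for the setting.

For even $k$, Hermitian $H_j$ and independent signs, the noncommutative Khintchine inequality [12] gives

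$$\mathbb E\operatorname{Tr}\Big(\sum_jx_jH_j\Big)^k\le k^{k/2}\operatorname{Tr}\Big(\sum_jH_j^2\Big)^{k/2}. \tag{C3}$$

The left side is the expectation of a polynomial of degree $k$, so $k$-wise independence suffices.

In settings $L$ and $G$, (C1) and (C3) give

$$|\Lambda(V)|\le\mathbb E\Big\|\sum_jx_jH_j\Big\|_\infty\le2\sqrt k\,\Big\|\sum_jH_j^2\Big\|_\infty^{1/2}.$$

The forms $Q(V)=\operatorname{Tr}[\sigma\mathcal N(V)^2]$, indexed by states $\sigma$, therefore satisfy the claim by Lemma 6.

In setting $S$, let $h(H)$ be the maximum of $|\operatorname{Tr}H\omega|$ over pure product states. Take a $1/(2N)$-net of pure qubit states in trace norm, with at most $(5N)^3$ elements, and let $\Omega$ be its $N$-fold product. Replacing one factor by its nearest net point changes $\operatorname{Tr}H\omega$ by at most $h(H)/(2N)$. Hence $h(H)\le2\max_{\omega\in\Omega}|\operatorname{Tr}H\omega|$. Separability and the scalar case of (C3) give

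$$|\Lambda(V)|\le2|\Omega|^{1/k}\sqrt k\,\max_{\omega\in\Omega}\Big(\sum_j(\operatorname{Tr}H_j\omega)^2\Big)^{1/2}.$$

By (C1), the forms $Q(V)=\mathbb E_{\omega\sim\nu}(\operatorname{Tr}V\mathcal N(\omega))^2$, indexed by distributions $\nu$ on $\Omega$, satisfy (C2). Their spectral bound is (4). This proves the claim.

**Step 2: Selecting one quadratic form.** The function

$$2\Lambda(V)-16k\sum_jQ(V_j)$$

is concave in $V$ and affine in $Q$. By (C2), its minimum over $Q$ is at most $2\Lambda-\Lambda^2\le1$. The minimax theorem gives a single $Q\in\mathcal Q$ for which it is at most $1$ for all $V$. Optimising over rescalings of $V$ yields

$$\Lambda(V)^2\le16k\sum_jQ(V_j)\quad\text{for all }V. \tag{C4}$$

Let $r=\lfloor n/(32k)\rfloor$. Since $\operatorname{Tr}\hat Q^a\le1$, at most $r$ eigenvalues of $\hat Q$ exceed $r^{-1/a}$. Orthogonality to their eigenvectors imposes at most $2r$ real linear conditions. Hence there are real functionals $\zeta_1,\dots,\zeta_{2r}$ such that

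$$Q(V)\le r^{-1/a}\|V\|_2^2\quad\text{whenever all }\zeta_l(V)=0. \tag{C5}$$

**Step 3: The classifiers use many directions.** Since $x_if_i(x)\ge t$, we have $\mathbb E[x_if_i]=\mathbb E|f_i|\ge t$. Define

$$U_i=\frac{W_i}{\mathbb E|f_i|},\qquad B_{ij}=\frac{\mathbb E[x_jf_i]}{\mathbb E|f_i|}=\mathbb E\big[x_j\operatorname{Tr}(U_i\tilde\rho_x)\big].$$

Then $B_{ii}=1$ and $\|U_i\|_2\le1/t$. Each $f_i$ takes both signs and varies by at most $2$, so $|f_i|\le2$.

For a unit vector $z$, apply Jensen's inequality under the probability density $|f_i|/\mathbb E|f_i|$. With (C1) and the scalar case of (C3), this gives

$$\sum_jB_{ij}z_j\le\left(\frac{\mathbb E\big[|f_i|\langle z,x\rangle^k\big]}{\mathbb E|f_i|}\right)^{1/k}\le(2/t)^{1/k}\sqrt k\le2\sqrt k.$$

Every row of $B$ therefore has norm at most $2\sqrt k$, and $\|B\|_2\le2\sqrt{kn}$.

**Step 4: Removing the strong directions.** Let $\Pi$ be the orthogonal projection in $\mathbb R^n$ onto the span of the vectors $(\zeta_l(U_i))_{i=1}^n$. Its rank is at most $2r$. Put

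$$V_j=\sum_i(I-\Pi)_{ji}U_i.$$

Then $\zeta_l(V_j)=0$ for all $l,j$, and $\sum_j\|V_j\|_2^2\le n/t^2$. Moreover,

$$\Lambda(V)=\operatorname{Tr}[(I-\Pi)B]\ge n-\sqrt{2r}\,\|B\|_2\ge n/2.$$

Combining this with (C4) and (C5) gives $n^2/4\le16k\,r^{-1/a}n/t^2$. Therefore

$$t\le8\sqrt{k/n}\;r^{-1/(2a)}=O\big((k/n)^{\kappa/2}\big)=O\big((\gamma\log(1/\gamma))^\kappa\big).$$

This proves Theorem 2(b). ∎

## Appendix D: Construction of the Optimal Encodings

**Parameters.** For the given setting and its root $a$, choose the corresponding row.

| Setting | Encoding | $d$ | $u$ | $v$ |
|---|---|---|---|---|
| $L$, $a\ge1$ | Hamming | 1 | $(1+s^2)/2$ | $s^2$ |
| $L$, $a\le1$ | Pauli | 3 | $1/2$ | $s^2/2$ |
| $S$ | Separable | 3 | $1/2$ | $s^2/6$ |
| $G$, $a\ge1$ | Hamming | 1 | $(1-p)^2$ | $(1-p)^2$ |
| $G$, $a\le1$ | Pauli | 3 | $(1-p)^2/2$ | $(1-p)^2/2$ |

In each row, $0<u,v<1$ and $u^a+dv^a=1$. For each $N$, put

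$$w=\lfloor(N+1)dv^a\rfloor,\qquad n=\binom Nwd^w,\qquad \mu^2=u^{N-w}v^w.$$

The number $n\mu^{2a}$ is the probability of a mode of a binomial distribution. Hence

$$n\mu^{2a}\ge\frac1{N+1}. \tag{D1}$$

It follows that $n$ grows exponentially in $N$. Increasing $N$ by one increases $w$ by zero or one, and multiplies $n$ by at most $3(N+1)$.

Choose the least $N$ with $n\ge c_1\ell/\gamma^2$, for a large constant $c_1$. Then $w\ge1$, $N=O(\log(\ell/\gamma))=O(\ell)$, and $n=O(\ell^2/\gamma^2)$. By (D1),

$$\mu=\Omega\big((\gamma^2/\ell^3)^{1/(2a)}\big). \tag{D2}$$

**Projection.** Let $T$ have $n$ rows and independent standard Gaussian entries. Put $g_x=T\phi_x$ and $q_h=Tw_h$. By Bernstein's inequality and a union bound, as in [4], with probability at least $3/4$ all labelled pairs satisfy

$$y_h(x)\langle g_x,q_h\rangle\ge n\gamma/2,\qquad \|g_x\|,\|q_h\|\le2\sqrt n. \tag{D3}$$

We construct orthonormal Hermitian operators $E_1,\dots,E_n$ and states such that

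$$\operatorname{Tr}(E_j\tilde\rho_x)=\frac{\mu\,g_{x,j}}{R_x},\qquad 0<R_x=O(\sqrt{n\ell}). \tag{D4}$$

Given these, $W_h=\sum_jq_{h,j}E_j/\|q_h\|$ has unit norm and margin $\Omega(\gamma\mu/\sqrt\ell)$. By (D2), this is $\Omega((\gamma/\ell^{3/2})^\kappa)$, as required.

**Hamming encoding.** Let $z_1,\dots,z_n$ be the bit strings of weight $w$, and use the pure states

$$|\psi_x\rangle=\frac1{\sqrt2}\Big(|0\rangle+\sum_j\frac{g_{x,j}}{\|g_x\|}|z_j\rangle\Big).$$

Assign the matrix unit $|z\rangle\langle z'|$ the charge $z-z'\in\{0,\pm1\}^N$. Both noise channels preserve charge, and different charges are orthogonal. A direct calculation gives $\|\mathcal N(|z_j\rangle\langle0|)\|_2=\mu$. Therefore

$$E_j=\frac{\mathcal N(|z_j\rangle\langle0|+|0\rangle\langle z_j|)}{\sqrt2\,\mu}$$

are orthonormal. The charges of $|0\rangle\langle0|$ and $|z_i\rangle\langle z_l|$ have entries summing to zero, so these terms do not contribute to $\operatorname{Tr}(E_j\tilde\rho_x)$. Equation (D4) holds with $R_x=\sqrt2\|g_x\|$.

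**Pauli encoding.** Let $P_1,\dots,P_n$ be the Pauli strings of weight $w$. Put $E_j=2^{-N/2}P_j$, $R=c_2\sqrt{n\ell}$, and

$$\rho_x=2^{-N}\Big(I+\frac1R\sum_jg_{x,j}P_j\Big).$$

The entries of $g_x$ are independent Gaussians of variance at most one. The matrix Gaussian bound [18] gives

$$\Pr\Big[\Big\|\sum_jg_{x,j}P_j\Big\|_\infty>R\Big]\le2^{N+1}e^{-R^2/(2n)}.$$

For large $c_2$, all the $\rho_x$ are therefore states with probability at least $3/4$. Equation (D4) holds with $R_x=R$.

**Separable encoding.** Keep the same $P_j$, $E_j$ and $R$. With $\omega$ distributed as in (A2), put

$$\rho_x=\mathbb E_\omega\Big[\Big(1+\frac{3^{w/2}}R\sum_jg_{x,j}\operatorname{Tr}(P_j\omega)\Big)\omega\Big].$$

For each $\omega$, we have $3^w\sum_j(\operatorname{Tr}P_j\omega)^2=n$. A Gaussian tail bound over at most $6^NM$ pairs $(\omega,x)$ shows that, for large $c_2$, all weights are nonnegative with probability at least $3/4$. They average to one, so the states are separable. By (A2), equation (D4) holds with $R_x=R$.

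In each case, the required events hold together with (D3) with positive probability. This proves Theorem 2(a). ∎

**Proof of Theorem 1(c).** Use the parameters of row $S$, now choosing the largest $N$ with $\mu\ge t$. Consecutive values of $\mu$ differ by a bounded factor, so $\mu=\Theta(t)$ and $N=O(\log(1/t))$. By (D1), $n=\Omega(t^{-2\beta}/\log(1/t))$.

The vectors $z(\omega)=(\operatorname{Tr}E_j\mathcal N(\omega))_{j=1}^n$ satisfy $\mathbb E_\omega zz^T=\mu^2I$ by (A2). The restricted invertibility theorem [13, Theorem 2] implies that any finite family in $\mathbb R^n$ with this uniform second moment contains $k=\lfloor n/4\rfloor$ vectors whose Gram matrix satisfies $\Gamma\ge(n\mu^2/4)I$.

For any $y\in\{\pm1\}^k$, the least-norm linear functional taking the values $\mu y_i$ on these vectors has squared norm

$$\mu^2y^T\Gamma^{-1}y\le4k/n\le1.$$

The corresponding $k$ pure product states therefore realise every labelling with noisy margin at least $\mu\ge t$. ∎
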